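\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\dd{{\rm d}}

\begin{document}
\title{On the Gain from Misspecification\\ for Cusp-type Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The position of a signal with a cusp of order $\kappa\in(0,\frac12)$ is estimated in small white Gaussian noise. We ask whether a statistician who knows the signal can gain by maximizing the likelihood of a wrong one. The answer is yes for every $\kappa$: there is a misspecified model whose maximum likelihood estimator has strictly smaller limit mean square error than that of the true model. A slight overstatement of $\kappa$, which needs no knowledge of the noise level, gives exponentially lighter tails than those of the true maximum likelihood and Bayesian estimators. As $\kappa\to\frac12$, a Gaussian blur of the signal removes all but a vanishing fraction of the excess risk of maximum likelihood.
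\end{abstract}

\noindent MSC 2020 Classification: 62F12, 62M05, 60G22.

\noindent{\sl Key words: cusp-type singularity, misspecification, matched filter, small noise, fractional Brownian motion.}

\section{Introduction}

Let the observations $X^T=(X_t,\ 0\le t\le T)$ satisfy
\begin{equation}\label{model}
\dd X_t=S(t-\vartheta)\,\dd t+\varepsilon\,\dd W_t,\qquad X_0=0,
\end{equation}
where $W$ is a Wiener process, $\vartheta\in\Theta=(\alpha,\beta)$ is unknown and $\varepsilon\to0$. The signal $S$ is known, and near the origin $S(t)\approx S(0)-a|t|^\kappa$ with $\kappa\in(0,\frac12)$. Put
\[
H=\kappa+\tfrac12,\qquad \Gamma^2=a^2\int_\RR\big(|t-1|^\kappa-|t|^\kappa\big)^2\dd t,\qquad \varphi=\varphi_\varepsilon=(\varepsilon/\Gamma)^{1/H}.
\]
Cusps of densities were studied in \cite{PR,IH}. For the model \eqref{model}, Chernoyarov, Dachian and Kutoyants \cite[Theorem 1]{CDK} proved that the maximum likelihood estimator (MLE) and the Bayesian estimator (BE) satisfy
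\[
\varphi^{-1}(\hat\vartheta_\varepsilon-\vartheta)\Longrightarrow\hat\xi,\qquad
\varphi^{-1}(\tilde\vartheta_\varepsilon-\vartheta)\Longrightarrow\tilde\xi,
\]
with convergence of moments. Here $\hat\xi$ is the maximizer of
\[
Y(u)=W^H(u)-\tfrac12|u|^{2H},\qquad u\in\RR,
\]
$W^H$ is a two-sided fractional Brownian motion (fBm), and $\tilde\xi$ is the mean of the density proportional to $e^Y$. The local minimax bound for the quadratic risk is $\Ex\tilde\xi^2$. For $\kappa=\frac14$, the simulations in \cite{KKNH} give $\Ex\hat\xi^2\approx3.04$ and $\Ex\tilde\xi^2\approx2.42$.

The second subject of \cite{CDK} is the pseudo-MLE, which maximizes the likelihood of a \emph{theoretical} signal different from the real one. There, as in \cite{CKT,CDK2}, the wrong model is a mistake whose consequences have to be described. But if the true MLE misses the minimax bound, it is not clear that the true model is the best one to use. This suggests the following question.

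\emph{Can a wrong theoretical signal give a better maximum likelihood estimator than the real signal?}

In engineering terms, is the matched filter the best one when the delay is read from the peak of the filter output? For smooth signals no first order gain is possible, because the MLE is asymptotically efficient. For cusps we prove three results.
\begin{itemize}
\item For every $\kappa$, some pseudo-MLE has the rate $\varphi$ and a limit $\xi$ with $\Ex\xi^2<\Ex\hat\xi^2$. One theoretical signal serves for a whole class of convex losses (Theorem \ref{T1}).
\item Any theoretical pulse of order slightly larger than $\kappa$ beats both the MLE and the BE in the tails and in all high moments (Theorem \ref{T2}).
\item As $H\to1$, the risk of the MLE exceeds the minimax bound by at least $(1+o(1))(1-H)\ln\frac1{1-H}$. For an explicit smooth theoretical signal the excess is $O((1-H)^2)$ (Theorem \ref{T3}).
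\end{itemize}

Modified likelihoods have been used before for other criteria. The estimator of Huber \cite{Hu} and Sievers \cite{Si} maximizes a moving average of the log-likelihood. For log-concave location families it has the best exponent for errors exceeding one prescribed threshold; see Hayashi \cite{Ha}, who includes non-regular families. The MLE of a smoothed model is used in \cite{GLPV} to obtain finite sample confidence bounds. These results do not compare the risks of the limit laws above. The difficulty is that no formula for the law of $\hat\xi$ is available when $\frac12<H<1$.

\section{Main result}

Fix $0<\tau<\min(\alpha,T-\beta)$. We call $S$ a \emph{pulse of order} $\kappa\in(0,\frac12)$ if it is even, nonincreasing on $[0,\infty)$ and zero outside $[-\tau,\tau]$, and if $S(t)+a|t|^\kappa$ is continuously differentiable for some $a>0$. The real signal is always such a pulse. We call $K$ a \emph{kernel} if it is an even finite signed measure with $K(\RR)=1$ and $\int t^2|K|(\dd t)<\infty$. The unit mass at the origin is denoted by $K_0$.

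Given a pulse $M$ of order $\kappa_*$ and a kernel $K$, take the theoretical signal
\[
M_\varepsilon(t)=\int_{|v|\le\varphi^{-1/2}}M(t-\varphi v)\,K(\dd v).
\]
The pseudo-MLE $\vartheta^*_\varepsilon$ maximizes over $[\alpha,\beta]$ the function
\[
V(\vartheta,X^T)=\exp\left\{\frac1{\varepsilon^2}\int_0^TM_\varepsilon(t-\vartheta)\,\dd X_t-\frac1{2\varepsilon^2}\int_0^TM_\varepsilon(t-\vartheta)^2\dd t\right\}.
\]
For small $\varepsilon$ the second integral does not depend on $\vartheta$. The choice $M=S$, $K=K_0$ gives the MLE.

Write $H_*=\kappa_*+\frac12$, $\bar H=\frac12(H+H_*)$ and $m_h(u)=\frac12|u|^{2h}$. Let $\rho\in(0,1]$ be the cosine of the angle in $L_2(\RR)$ between $|t-1|^\kappa-|t|^\kappa$ and $|t-1|^{\kappa_*}-|t|^{\kappa_*}$.

Two standard facts will be used. First, a continuous Gaussian process whose increments all have positive variance has a.s.\ at most one maximizer \cite[Lemma 2.6]{KP}. Second, let $w$ be a continuous centered Gaussian process with $w(0)=0$ and $\Ex(w(u)-w(v))^2\le C|u-v|^{2h}$, and let $p>h$. The Sudakov--Fernique and Borell inequalities on dyadic intervals give
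\begin{equation}\label{peel}
\Pb\Big(\sup_{|u|\ge x}\,[w(u)-c|u|^p]\ge-C\Big)\le C'e^{-c'x^{2(p-h)}},
\end{equation}
where $c',C'$ depend only on $c,C,h,p$. Below, $c$ and $C$ are positive constants which may change from line to line.

\begin{lemma}\label{L1}
For every true value $\vartheta_0\in\Theta$, the error $\varphi^{-1}(\vartheta_\varepsilon^*-\vartheta_0)$ converges in law, with all moments, to the unique maximizer of $K*(W^{H_*}-\rho\,m_{\bar H})$.
\end{lemma}

{\bf Proof.} Let $D_xf=f(\cdot-x)-f$. The derivative of $S(t)+a|t|^\kappa$ belongs to $L_2(\RR)$. So $D_xS$ differs from $-aD_x|\cdot|^\kappa$ by $O(|x|)$ in $L_2$, and similarly for $M$. As $x\to0$,
\[
\|D_xS\|_2\sim\Gamma|x|^H,\quad \|D_xM\|_2\sim\Gamma_*|x|^{H_*},\quad \int D_xM\,D_xS\sim\rho\,\Gamma\Gamma_*|x|^{2\bar H},
\]
where $\Gamma_*$ is the constant $\Gamma$ of the pulse $M$. Upper bounds of the same orders hold for all $x$. The product $D_xM\,D_xS$ is nonnegative, and for $x\ne0$ it is positive at $t=0$. Hence its integral is at least $c|x|^{2\bar H}$ for $|x|\le T$.

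The function $\Phi(x)=\int M(t-x)S(t)\,\dd t$ is even, and
\begin{equation}\label{sd}
2\Phi(x)-\Phi(x+y)-\Phi(x-y)=\int (D_yM)(t-x)\,(D_yS)(t)\,\dd t.
\end{equation}
We have
\[
\frac1{\varepsilon\Gamma_*\varphi^{H_*}}\int_0^T(D_{\varphi u}M)(t-\vartheta_0)\,\dd X_t=w_\varepsilon(u)-d_\varepsilon(u),\qquad
d_\varepsilon(u)=\frac{\Phi(0)-\Phi(\varphi u)}{\Gamma\Gamma_*\varphi^{2\bar H}}.
\]
Here $w_\varepsilon$ is centered Gaussian, and $\Ex(w_\varepsilon(u)-w_\varepsilon(v))^2$ tends to $|u-v|^{2H_*}$ and is at most $C|u-v|^{2H_*}$. By \eqref{sd} with $x=0$, $d_\varepsilon\to\rho\,m_{\bar H}$ locally uniformly and $0\le d_\varepsilon\le Cm_{\bar H}$. Moreover, $d_\varepsilon\ge c\,m_{\bar H}$ for $|\varphi u|\le T$.

The normalized error maximizes $K_\varepsilon*(w_\varepsilon-d_\varepsilon)$, where $K_\varepsilon$ is the truncated kernel. By dominated convergence of means and covariances and by Kolmogorov's criterion, this process converges weakly on compact intervals to the stated limit. Since $K$ is even, \eqref{sd} also gives
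\[
|K_\varepsilon*d_\varepsilon-K_\varepsilon(\RR)\,d_\varepsilon|\le C\int|t|^{2\bar H}|K|(\dd t)<\infty .
\]
By \eqref{peel}, the tails of the normalized error, and of the maximizer of the limit, are at most $Ce^{-cx^{2H}}$. The increments of the limit have positive variance, because the Fourier transform of $K$ is nonzero near the origin. So its maximizer is unique, and the continuous mapping theorem completes the proof. \hfill$\square$

Thus all these wrong models keep the rate $\varphi$. For $M=S$ we denote the limit by $\xi_K$. It is the maximizer of $K*Y$.

For $r\ge2$, let ${\cal L}_r$ be the class of even convex functions $\ell$ such that $\ell(0)=0$, $\ell(1)=1$ and $\ell(u)\le|u|^r$ for $|u|\ge1$. It contains $|u|^p$ for $1\le p\le r$.

\begin{theorem}\label{T1}
For every $\kappa\in(0,\frac12)$ and $r\ge2$ there are a kernel $K$ and a number $\gamma>0$ such that
\[
\Ex\,\ell(\xi_K)\le\Ex\,\ell(\hat\xi)-\gamma\qquad\text{for all }\ell\in{\cal L}_r.
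\]
In particular, for every pulse $S$ of order $\kappa$, the pseudo-MLE defined by $M=S$ and this kernel satisfies
\[
\lim_{\varepsilon\to0}\frac{\Ex_\vartheta(\vartheta^*_\varepsilon-\vartheta)^2}{\Ex_\vartheta(\hat\vartheta_\varepsilon-\vartheta)^2}<1\qquad\text{for all }\vartheta\in\Theta.
\]
\end{theorem}

{\bf Proof.} We shall lower the correlation between the theoretical and the real signal at lags larger than $s\varphi$. This discourages errors larger than $s$, but it adds noise. To first order, the added noise acts only when $Y$ has two almost equal highest peaks at distance about $s$ or more. The main point is that this event is exponentially rarer than an error of size $s$. We prove this in Lemmas \ref{L2} and \ref{L3}, and we compute the variation of the risk in Lemmas \ref{L4} and \ref{L5}.

Write $B=W^H$, $m=m_H$ and $k(u)=m''(u)=2\kappa H|u|^{2\kappa-1}$.

\begin{lemma}\label{L2}
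There are $b\in(0,1)$ and a function $g$, zero outside $(b,1)$, with the following properties. On $(b,1)$ it is smooth and strictly increasing, $g(b+)=0$, and $g'(u)=O((1-u)^{-1-\kappa})$ as $u\uparrow1$. The function
\[
y=k*g-m'
\]
is continuous, positive on $(-\infty,b)$, zero on $[b,1]$ and strictly decreasing on $[1,\infty)$.
\end{lemma}

{\bf Proof.} Let $e_b(u)=(u-b)^{-\kappa}(1-u)^{-\kappa}$ on $(b,1)$, and $e_b=0$ elsewhere. Choose $b$ so that
\begin{equation}\label{root}
\int_b^1\Big(\frac{2\kappa}v-\frac b{v^2}\Big)e_b(v)\,\dd v=0.
\end{equation}
This is possible by continuity. Indeed, the integral is negative for $b=2\kappa$. After multiplication by $b^\kappa$, the substitution $v=bt$ and Fatou's lemma bound its lower limit as $b\to0$ from below by
\[
\int_1^\infty\Big(\frac{2\kappa}t-\frac1{t^2}\Big)(t-1)^{-\kappa}\dd t=\frac{\pi\kappa}{\sin\pi\kappa}>0.
\]
Put
\[
g(u)=\Big(1-\frac bu\Big)e_b(u)+\int_{-\infty}^u\Big(\frac{2\kappa}v-\frac b{v^2}\Big)e_b(v)\,\dd v.
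\]
By \eqref{root}, $g$ vanishes outside $(b,1)$. As distributions on $\RR$,
\begin{equation}\label{ode}
ug'=(u-b)e_b'+2\kappa e_b.
\end{equation}
On $(b,1)$ the right side equals $\kappa(1-b)e_b(u)/(1-u)$. This gives the stated properties of $g$.

The functions $U=k*g$ and $E=k*e_b$ are continuous by H\"older's inequality. We use the classical identity
\[
\int_b^1|u-v|^{2\kappa-1}e_b(v)\,\dd v=\frac\pi{\sin\pi\kappa},\qquad b\le u\le1
\]
(see \cite{NVV}). So $E'=0$ on $(b,1)$, and clearly $E'>0$ on $(-\infty,b)$. Since $(uk)'=2\kappa k$, every compactly supported distribution $f$ and every $u_0$ satisfy
\[
k*\big((u-u_0)f'\big)=(u-u_0)(k*f)'-2\kappa\,k*f.
\]
Convolving \eqref{ode} with $k$ therefore gives $uU'-2\kappa U=(u-b)E'$. Hence $u^{-2\kappa}U$ is strictly decreasing on $(0,b]$ and is a positive constant on $[b,1]$.

Multiply $g$ by a constant so that $U=m'$ on $[b,1]$. Then $U>m'$ on $(0,b)$, and $U>0\ge m'$ on $(-\infty,0]$. On $[1,\infty)$ the function $U$ decreases and $m'$ increases. \hfill$\square$

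Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Cameron--Martin norm and scalar product of $B$. Then $\|f\|^2=c\int|\lambda|^{2\kappa}|\widehat{f'}(\lambda)|^2\dd\lambda$. We use this formula also when $f(0)\ne0$. It is invariant under translations, and since $2\kappa<1$ it gives
\begin{equation}\label{bv}
\|f\|\le C\Big(\int|f'|+\text{total variation of }f'\Big).
\end{equation}
Put
\[
I=\frac12\int_b^1g(u)\,m'(u)\,\dd u>0.
\]
For a fixed $c_0>0$, let ${\cal E}_x$ be the event that there are $u,v$ with $|u-v|\ge x$ and $\min(Y(u),Y(v))\ge\max Y-c_0$.

\begin{lemma}\label{L3}
We have
\begin{gather}
\lim_{x\to\infty}x^{-2H}\ln\Pb(|\hat\xi|>x)=\lim_{x\to\infty}x^{-2H}\ln\Pb(|\tilde\xi|>x)=-I,\label{tail}\\
\limsup_{x\to\infty}x^{-2H}\ln\Pb({\cal E}_x)<-I.\label{tie}
\end{gather}
\end{lemma}

{\bf Proof.} Regard $B$ as an element of the separable Banach space of continuous functions with $f(0)=0$ and $f(u)=o(|u|)$ at infinity, normed by $\sup|f(u)|/(1+|u|)$. By the generalized Schilder theorem \cite[Section 3.4]{DS}, $x^{-H}B$ satisfies the large deviation principle with speed $x^{2H}$ and rate function $\frac12\|f\|^2$, whose level sets are compact. (Related extremal problems for fBm are treated in \cite{MMNU}.)

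Let ${\cal A}(f)$ be the set of maximizers of $f-m$. Since $2H>1$, it is nonempty, compact and upper semicontinuous in $f$. The dilation $f\mapsto d^{2H}f(\cdot/d)$ multiplies ${\cal A}(f)$ by $d$ and $\|f\|$ by $d^H$.

The integral $N_g=\int_b^1[B(1)-B(v)]\,g'(v)\,\dd v$ converges in $L_2$, because $H>\kappa$. Let $f_g(u)=\Ex B(u)N_g$. Then
\begin{equation}\label{fg}
\langle f,f_g\rangle=\int_b^1[f(1)-f(v)]\,g'(v)\,\dd v,\qquad f_g'=k*g,\qquad\|f_g\|^2=\int g\,(k*g).
\end{equation}
By Lemma \ref{L2}, $\|f_g\|^2=2I$ and ${\cal A}(f_g)=[b,1]$. If $1\in{\cal A}(f)$, then $f(1)-f(v)\ge m(1)-m(v)$, so $\langle f,f_g\rangle\ge2I$ and
\begin{equation}\label{proj}
\|f\|^2\ge2I+\|f-f_g\|^2.
\end{equation}
By dilation and reflection, $\|f\|^2<2I$ implies ${\cal A}(f)\subset(-1,1)$. In the other direction, add to $f_g$ a small smooth bump supported in $(0,2)$ with its only maximum at $1$, and dilate slightly. This gives functions $f$ with ${\cal A}(f)=\{d\}$, $d>1$, and with $\|f\|^2$ arbitrarily close to $2I$.

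By self-similarity, each of $\hat\xi/x$ and $\tilde\xi/x$ has the law of $t_x(x^{-H}B)$. In the first case $t_x(f)=\max{\cal A}(f)$. In the second, $t_x(f)$ is the mean of the density proportional to $\exp\{x^{2H}(f-m)\}$. In both cases, if $x_n\to\infty$ and $f_n\to f$, then the distance from $t_{x_n}(f_n)$ to the convex hull of ${\cal A}(f)$ tends to zero.

By compactness, every ball $\{\|f\|^2\le2I'\}$ with $I'<I$ has a neighbourhood on which $|t_x|<1$ for all large $x$. Each of the functions constructed above has a neighbourhood on which $t_x>1$ for all large $x$. The large deviation bounds now give \eqref{tail}.

For \eqref{tie}, consider the set of $f$ for which $f-m$ is within $\theta$ of its maximum at two points at distance at least $1$. These sets are closed, and they decrease as $\theta\downarrow0$ to the set with $\theta=0$. Since the level sets of the rate function are compact, it suffices to prove that $\|f\|^2>2I$ whenever ${\cal A}(f)$ contains points $u$ and $u+d$ with $d\ge1$.

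Let $C_u(t)=\Ex B(u)B(t)=m(t)+m(u)-m(t-u)$, and put
\[
f_1(t)=(f-C_u)(u+t)-(f-C_u)(u).
\]
Then $(f_1-m)(t)=(f-m)(u+t)+{\rm const}$, so $0,d\in{\cal A}(f_1)$. As $u\in{\cal A}(f)$,
\[
\|f_1\|^2=\|f\|^2-2\,[f(u)-m(u)]\le\|f\|^2.
\]
Dilation by $1/d$ gives $f_2$ with $0,1\in{\cal A}(f_2)$ and $\|f_2\|\le\|f\|$. Since $b>0$, we have $0\notin{\cal A}(f_g)$. So $f_2\ne f_g$, and \eqref{proj} gives $\|f_2\|^2>2I$. \hfill$\square$

We now construct the kernel. Fix a smooth nondecreasing function $\chi_0$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[3,\infty)$, with $\chi_0'>0$ on $[1,2]$. For an integer $s\ge10$ put
\[
\chi(u)=\chi_0(|u|-s),\qquad\omega(\lambda)=\frac1{2\pi}\int(1-\chi(u))\cos\lambda u\,\dd u,\qquad L=s^2.
\]
In the rest of this section, constants do not depend on $s$, on $\ell\in{\cal L}_r$, or on the grids introduced below. For every $i$,
\[
|\omega(\lambda)|\le C_i\min(s,|\lambda|^{-1})(1+|\lambda|)^{-i}.
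\]
Recall the spectral representation
\begin{equation}\label{spec}
m(u)=\int(1-\cos\lambda u)\,\mu(\dd\lambda),\qquad\mu(\dd\lambda)=c_H|\lambda|^{-1-2H}\dd\lambda.
\end{equation}
Define $\eta$ by its Fourier transform $\hat\eta(\lambda)=c_H^{-1}|\lambda|^{1+2H}\omega(\lambda)$, so that $\hat\eta\,\dd\mu=\omega\,\dd\lambda$. The function $\eta$ is a multiple of $(-\Delta)^{H+1/2}(1-\chi)$, and $1-\chi$ is smooth with compact support. Hence $\eta$ is smooth, even, has integral zero and decays like $|t|^{-2-2H}$. Therefore
\[
K_\delta(\dd t)=K_0(\dd t)+\delta\,\eta(t)\,\dd t
\]
is a kernel. Choose $\delta_0>0$, independent of $s$, with $\delta_0\sup|\hat\eta|\le\frac12$, and let $0\le\delta\le\delta_0$.

Since $\int(1-\cos\lambda u)\,\omega(\lambda)\,\dd\lambda=\chi(u)$, the process $Y_\delta=K_\delta*Y-(K_\delta*Y)(0)$ has mean $-m-\delta\chi$. Its covariance is
\begin{equation}\label{cov}
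\Sigma_\delta(u,v)=\int\big[(1-\cos\lambda u)(1-\cos\lambda v)+\sin\lambda u\sin\lambda v\big](1+\delta\hat\eta)^2\,\dd\mu .
\end{equation}
In particular,
\begin{equation}\label{var}
\frac{\partial}{\partial\delta}{\rm Var}\big(Y_\delta(u)-Y_\delta(v)\big)\Big|_{\delta=0}=4\chi(u-v).
\end{equation}
Let $R(\delta)=\Ex\,\ell(\xi_{K_\delta})$. Let $R_{n,j}(\delta)$ be the corresponding risk of the maximizer of $Y_\delta$ over the grid $G_{n,j}=2^{-j}\mathbb Z\cap[-n,n]$.

\begin{lemma}\label{L4}
For $0\le\delta\le\delta_0$,
\[
R(\delta)-R(0)\le\delta\Big[\limsup_{j\to\infty}R_{L,j}'(0)+Ce^{-cL^{2H}}\Big]+CL^{r+6}\delta^2 .
\]
\end{lemma}

{\bf Proof.} Let $n\ge s$, and let $p_\delta$ be the density of the values of $Y_\delta$ on $G_{n,j}\setminus\{0\}$. The covariance matrices satisfy $\Sigma_\delta\ge\Sigma_0/4$. So for a function $f$ on the grid with $f(0)=0$, the length $|\Sigma_\delta^{-1/2}f|$ is at most twice the Cameron--Martin norm of any extension of $f$. We extend by constants outside $[-n,n]$ and apply \eqref{bv}. The length is then at most $C$ for $f=\chi$, and at most $Cn(1+\lambda^2)$ for $f=1-\cos\lambda u$ and $f=\sin\lambda u$.

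By \eqref{cov}, the matrices $A_i=\Sigma_\delta^{-1/2}(\partial_\delta^i\Sigma_\delta)\Sigma_\delta^{-1/2}$, $i=1,2$, have trace norms at most
\[
Cn^2\int(1+\lambda^2)^2|\omega(\lambda)|\,\dd\lambda\le Cn^3.
\]
Let $\zeta$ be the standardized Gaussian vector and $q=-\Sigma_\delta^{-1/2}\chi$. Then
\begin{align*}
\partial_\delta\ln p_\delta&=\tfrac12(\zeta^\top A_1\zeta-{\rm tr}A_1)+q^\top\zeta,\\
\partial^2_\delta\ln p_\delta&=\tfrac12(\zeta^\top A_2\zeta-{\rm tr}A_2+{\rm tr}A_1^2)-|A_1\zeta+q|^2 .
\end{align*}
By the Cauchy--Schwarz inequality, every bounded function $\Lambda$ of the grid values satisfies
\begin{equation}\label{score}
|\partial_\delta^i\,\Ex\Lambda(Y_\delta)|\le Cn^6\big(\Ex\Lambda(Y_\delta)^2\big)^{1/2},\qquad i=1,2.
\end{equation}
Hence $|R_{L,j}''|\le CL^{r+6}$. The maximizers over $G_{n,j}$ and $G_{n+1,j}$ differ only if $\sup_{|u|\ge n}Y_\delta(u)\ge0$. So \eqref{peel} and \eqref{score} give $|R_{n+1,j}'-R_{n,j}'|\le Ce^{-cn^{2H}}$. Summing, we obtain for all $n\ge L$
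\[
R_{n,j}(\delta)-R_{n,j}(0)\le\delta\big[R'_{L,j}(0)+Ce^{-cL^{2H}}\big]+CL^{r+6}\delta^2.
\]
Let $j\to\infty$ and then $n\to\infty$, using uniqueness of the maximizers and \eqref{peel}. \hfill$\square$

The next proof combines Gaussian interpolation with a bound for the density of a near tie. The same combination underlies the comparison of Gaussian maxima in \cite{CCK}.

\begin{lemma}\label{L5}
For a suitable $c_0$ in the definition of ${\cal E}_x$,
\[
\limsup_{j\to\infty}R_{L,j}'(0)\le-\frac cL\,\Pb(s+1<|\hat\xi|\le s+2)+CL^{r+2}\,\Pb({\cal E}_{s-2})+Ce^{-cL^{2H}}.
\]
\end{lemma}

{\bf Proof.} Let $G=G_{L,j}$ and $F(z)=\Ex\max_G(B+z)$ for $z\in\RR^G$. This function is smooth. Its partial derivative $F_u$ is the probability that the maximum is attained at $u$, so $\sum_vF_{uv}=0$.

For $u\ne v$ put $w_{uv}(z)=-F_{uv}(z)$. This is the integral of the density of the vector $(B(t)+z(t)-z(0))_{t\in G\setminus\{0\}}$ over the piece of hyperplane on which both $u$ and $v$ are maximizers. The measure of integration is positive and does not depend on $z$. Writing $\nabla_f$ for the derivative in the direction $f$, we have
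\begin{equation}\label{hess}
\nabla_f\nabla_hF=\sum_{u<v}w_{uv}\,[f(u)-f(v)]\,[h(u)-h(v)].
\end{equation}
The risk equals $\nabla_\ell F$. A variation $\dot\Sigma$ of the covariance changes $F$ at the rate $\frac12\sum_{u,v}\dot\Sigma(u,v)F_{uv}$. By \eqref{var} and $\sum_vF_{uv}=0$, this rate is $2\Pi$, where
\[
\Pi(z)=\sum_{u<v}\chi(u-v)\,w_{uv}(z).
\]
Taking into account the variation of the mean, we get
\begin{equation}\label{der}
R'_{L,j}(0)=-\nabla_\chi\nabla_\ell F(-m)+2\nabla_\ell\Pi(-m).
\end{equation}

\emph{The first term.} If $\chi(u)\neq\chi(v)$ and $|u|<|v|\le L$, then $|v|>1$. By convexity,
\[
\ell(v)-\ell(u)\ge|v|-|u|\ge L^{-1}[m(v)-m(u)].
\]
So \eqref{hess} gives $\nabla_\chi\nabla_\ell F\ge L^{-1}\nabla_\chi\nabla_mF$.

Let $N_\chi$ be the linear functional of $B$ with $\Ex N_\chi B(u)=\chi(u)$. Its variance is $\|\chi\|^2\le C$. By the Cameron--Martin formula, $\nabla_\chi\nabla_mF(-m)=\Ex N_\chi m(\xi_G)$, where $\xi_G$ maximizes $Y$ over $G$. By \eqref{peel}, the limit of this quantity as $j\to\infty$ is $\Ex N_\chi m(\hat\xi)+O(e^{-cL^{2H}})$.

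Gaussian integration by parts and self-similarity give, for $\theta>0$,
\[
\Ex\Big[N_\chi\max_\RR(B-\theta m)\Big]=\Ex\,\chi(\theta^{-1/H}\hat\xi).
\]
The maximum is convex in $\theta$ and square integrable, so we may differentiate at $\theta=1$. This yields
\[
\Ex N_\chi m(\hat\xi)=H^{-1}\Ex\,\hat\xi\chi'(\hat\xi)\ge c\,\Pb(s+1<|\hat\xi|\le s+2).
\]

\emph{The second term.} Let $\sigma=|\Sigma_0^{-1/2}\ell|$. By \eqref{bv}, $\sigma\le CL^r$. By the integral representation of $w_{uv}$, the function $t\mapsto e^{t^2\sigma^2/2}\,\Pi(-m+t\ell)$ is the Laplace transform of a positive measure. It is therefore nonnegative and convex. Take $t=cL^{-r}$ with $c$ so small that $t\sigma\le1$ and $t\ell\le1$ on $G$. Then
\begin{equation}\label{conv}
\nabla_\ell\Pi(-m)\le CL^r\,\Pi(z),\qquad z=-m+t\ell.
\end{equation}

Split $G$ into the blocks $G\cap[i,i+1)$. Only pairs of blocks $J,J'$ at distance at least $s-2$ contribute to $\Pi$. With $X=B+z$,
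\begin{equation}\label{blocks}
\sum_{u\in J,\,v\in J'}w_{uv}(z)=\lim_{\theta\downarrow0}\frac1\theta\,\Pb\Big(\max_GX=\max_JX\le\max_{J'}X+\theta\Big).
\end{equation}
Let $h$ be a translate of a fixed smooth bump, with $0\le h\le1$, $h=1$ on $J'$ and $h=0$ on $J$. Decompose $B=B^\perp+N\,(h-h(0))/\|h\|$, where $N$ is standard normal and independent of $B^\perp$. Then
\[
\max_JX-\max_{J'}X=(N_0-N)/\|h\|,
\]
where $N_0$ is a function of $B^\perp$.

Condition on $B^\perp$ and let $\theta$ be small. The event in \eqref{blocks} requires $0\le N_0-N\le\theta\|h\|$. On $[x-\frac12,x+\frac12]$ the normal density is at most $C\,\Pb(|N-x|\le1)$, uniformly in $x$. So the conditional probability of the event is at most
\[
C\theta\,\Pb(|N-N_0|\le1\mid B^\perp).
\]
It is zero unless the event occurs for some value of $N$. In that case, for every $N$ with $|N-N_0|\le1$, both $\max_JX$ and $\max_{J'}X$ are within $1+2/\|h\|$ of $\max_GX$.

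Since $0\le X-Y\le1$ on $G$, the sum \eqref{blocks} is at most $C$ times the probability that $\max_JY$ and $\max_{J'}Y$ are both within $2+2/\|h\|$ of $\max_GY$. There are at most $CL^2$ pairs of blocks, and $\max_GY\to\max_\RR Y$ on the event $|\hat\xi|\le L$. With $c_0=3+2/\|h\|$ we obtain
\[
\limsup_{j\to\infty}\Pi(z)\le CL^2\big[\Pb({\cal E}_{s-2})+\Pb(|\hat\xi|>L)\big].
\]
Together with \eqref{der}, \eqref{conv} and \eqref{peel}, this proves the lemma. \hfill$\square$

We can now finish the proof of Theorem \ref{T1}. By \eqref{tie}, there is $I_2>I$ such that $\Pb({\cal E}_{s-2})\le e^{-I_2s^{2H}}$ for large $s$. Fix $I_1\in(I,I_2)$. There are arbitrarily large integers $s$ with
\[
\Pb(s+1<|\hat\xi|\le s+2)\ge e^{-I_1s^{2H}},
\]
since otherwise summation over $s$ would contradict \eqref{tail}. For these $s$, the coefficient of $\delta$ in Lemma \ref{L4} is at most
\[
-cs^{-2}e^{-I_1s^{2H}}+Cs^{2r+4}e^{-I_2s^{2H}}+Ce^{-cs^{4H}}.
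\]
Fix such an $s$ for which this is negative, and then take $\delta>0$ small. We get $R(\delta)\le R(0)-\gamma$, where $s$, $\delta$ and $\gamma>0$ do not depend on $\ell\in{\cal L}_r$. The assertion about the estimators follows from Lemma \ref{L1}. \hfill$\square$

{\bf Remark 2.1.} The proof gives no useful numerical value of $\gamma$. Section 4 describes a situation in which almost the whole gap between the MLE and the minimax bound is closed.

\section{Misspecification of the parameter $\kappa$}

The theoretical signal in Theorem \ref{T1} depends on $\varepsilon$. Now take $K=K_0$ and a fixed pulse $M$ of a wrong order $\kappa_*$. The pseudo-MLE then uses neither $\varepsilon$ nor $a$. By Lemma \ref{L1}, its normalized error converges to the maximizer $\xi_*$ of $W^{H_*}-\rho\,m_{\bar H}$.

\begin{theorem}\label{T2}
For every $\kappa\in(0,\frac12)$ there is $\kappa_1\in(\kappa,\frac12)$ with the following property. If $\kappa<\kappa_*<\kappa_1$, then for some $c>0$ and all sufficiently large $x$ and $p$,
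\begin{align*}
\Pb(|\xi_*|>x)&\le e^{-cx^{2H}}\min\big\{\Pb(|\hat\xi|>x),\ \Pb(|\tilde\xi|>x)\big\},\\
\Ex|\xi_*|^p&\le e^{-cp}\min\big\{\Ex|\hat\xi|^p,\ \Ex|\tilde\xi|^p\big\}.
\end{align*}
\end{theorem}

{\bf Proof.} Keep $b$, $g$ and $y$ from Lemma \ref{L2}, constructed for the true order. With $k_h=m_h''$ put
\[
\Psi(h)=2\int g\,m'_{(H+h)/2}-\int g\,(k_h*g),\qquad\tfrac12<h<1.
\]
Then $\Psi(H)=2I$.

The variable $\xi_*/x$ has the law of the maximizer of $x^{-H}W^{H_*}-\rho\,m_{\bar H}$. We argue as in Lemma \ref{L3}, now in the Cameron--Martin space of $W^{H_*}$, where \eqref{fg} holds with $k_{H_*}$ in place of $k$. Suppose that $f-\rho\,m_{\bar H}$ has a maximizer $d$ with $|d|\ge1$. Replacing $f$ by $|d|^{-2\bar H}f(d\,\cdot)$ moves this maximizer to $1$ and does not increase the norm. Then $\langle f,f_g\rangle\ge\rho\int g\,m_{\bar H}'$, and
\[
\|f\|^2\ge2\rho\langle f,f_g\rangle-\rho^2\|f_g\|^2\ge\rho^2\Psi(H_*).
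\]
The set of such $f$ is closed, so
\begin{equation}\label{up}
\limsup_{x\to\infty}x^{-2H}\ln\Pb(|\xi_*|>x)\le-I_*,\qquad I_*=\tfrac12\rho^2\Psi(H_*).
\end{equation}
The cosine $\rho$ is differentiable in $\kappa_*$ and attains its maximum $1$ at $\kappa_*=\kappa$. Its derivative there is zero. So the following lemma gives $I_*>I$ for all $\kappa_*$ slightly larger than $\kappa$.

\begin{lemma}\label{L6}
$\Psi'(H)>0$.
\end{lemma}

{\bf Proof.} We have $\Psi'(H)=-\int g\;\partial_h(k_h*g-m_h')\big|_{h=H}$. Introduce the operator
\[
{\cal D}f(u)=\int_0^\infty\big[f(u+t)+f(u-t)-2f(u)\mathbf 1_{\{t<1\}}\big]\frac{\dd t}t .
\]
The substitution $t=|u|v$ gives ${\cal D}m'(u)=({\rm const}+2\ln|u|)\,m'(u)$. It also shows that for $f=k$ the integral of the absolute value is at most $Ck(u)(1+|\ln|u||)$. This justifies the uses of Fubini's theorem below.

At $h=H$ we thus have $\partial_hm_h'={\cal D}m'+c_1m'$ with a real constant $c_1$. Differentiation in $u\ne0$ gives $\partial_hk_h={\cal D}k+c_1k$. Hence $\partial_h(k_h*g-m'_h)={\cal D}y+c_1y$. Since $y=0$ on $[b,1]$,
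\[
\Psi'(H)=-\int_0^\infty\psi(t)\frac{\dd t}t,\qquad\psi(t)=\int_b^1g(u)\,[y(u+t)+y(u-t)]\,\dd u.
\]
We show that $\psi(t)<0$ for every $t>0$.

Let $\bar u=1+b-u$ and $z(u)=y(u)+y(\bar u)$. Then
\[
z=k*q,\qquad q(u)=g(u)+g(\bar u)-\mathbf 1_{(0,1+b)}(u).
\]
The function $z$ is continuous, vanishes on $[b,1]$ and tends to zero at infinity. Since $k$ is a Riesz kernel, $(-\Delta)^\kappa z=cq$, and $q\le0$ outside $[b,1]$.

It follows that $z\le0$. Otherwise, a sufficiently fine mollification of $z$ would attain a positive global maximum at a point where the mollified $q$ is nonpositive. But $(-\Delta)^\kappa$ of a bounded smooth nonconstant function is positive at a global maximum.

Substitute $\bar u$ for $u$ in the second term of $\psi$. The inequality $z(u+t)\le0$ reads $y(\bar u-t)\le-y(u+t)$, so
\begin{align*}
\psi(t)&\le\int_b^1[g(u)-g(\bar u)]\,y(u+t)\,\dd u\\
&=\frac12\int_b^1[g(u)-g(\bar u)]\,[y(u+t)-y(\bar u+t)]\,\dd u .
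\end{align*}
The function $g$ is strictly increasing on $(b,1)$. The function $y$ is nonincreasing on $[b,\infty)$ and strictly decreasing on $[1,\infty)$. So the last integral is negative. \hfill$\square$

The first assertion of the theorem follows from \eqref{up}, \eqref{tail} and $I_*>I$. Integrating \eqref{up} gives
\[
\limsup_{p\to\infty}p^{-\frac1{2H}}(\Ex|\xi_*|^p)^{1/p}\le(2eHI_*)^{-\frac1{2H}}.
\]
For $\hat\xi$ and $\tilde\xi$, apply Markov's inequality at the point $x$ with $x^{2H}=p/(2HI)$. By \eqref{tail}, the corresponding lower limits are at least $(2eHI)^{-\frac1{2H}}$. This gives the second assertion. \hfill$\square$

{\bf Remark 3.1.} Theorem \ref{T2} does not contradict the efficiency of the BE, which concerns the quadratic loss. Whether a wrong order alone can also reduce the second moment of the MLE is not decided here.

\section{Almost smooth signals}

Take $M=S$, and let $K$ have the standard normal density $\phi$. The theoretical signal is then the real one blurred at the scale $\varphi$. Denote the limit $\xi_K$ by $\xi_\phi$, and put $\nu=1-H=\frac12-\kappa$.

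\begin{theorem}\label{T3}
As $\nu\to0$,
\[
0\le\Ex\xi_\phi^2-\Ex\tilde\xi^2\le C\nu^2,\qquad\quad
\Ex\hat\xi^2-\Ex\tilde\xi^2\ge(1+o(1))\,\nu\ln\frac1\nu .
\]
\end{theorem}

{\bf Proof.} Let $H\ge\frac34$. Constants in this proof do not depend on $H$. Put $N=B(1)$ and
\[
q(u)=\Ex B(u)N=m(u)+\tfrac12-m(u-1),\qquad B=qN+\sqrt\nu\,\Xi .
\]
The process $\Xi$ is independent of $N$. The elementary bound $|m'(u)-u|\le C\nu(1+u^2)$ gives $|q'(u)-1|\le C\nu(1+u^2)$. For $|u|,|v|\le n$ and $n\ge1$ we obtain
\begin{equation}\label{Xi}
\Ex(\Xi(u)-\Xi(v))^2=\frac{|u-v|^{2H}-(q(u)-q(v))^2}\nu\le Cn^3|u-v|.
\end{equation}
Define $Q$ by
\begin{equation}\label{Q}
Y(u)=uN-\frac{u^2}2+\sqrt\nu\,Q(u).
\end{equation}
Then $Q(0)=0$ and $|(Q-\Xi)'(u)|\le C\sqrt\nu\,(1+|N|)(1+u^2)$. By the Sudakov--Fernique and Borell inequalities on dyadic intervals, all moments of
\[
A=2+|N|+\sup_u\frac{|Q(u)|}{1+|u|^3}+\sup_u\frac{|B(u)|}{1+|u|^{5/4}}
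\]
are bounded uniformly in $H$.

Let $\pi=e^Y/\int e^Y$. We have $Y\ge-3A$ on $[0,1]$, and
\begin{equation}\label{far}
Y(u)\le-3A-\tfrac14|u|^{3/2}\qquad\text{for }|u|\ge CA^4.
\end{equation}
So $|\hat\xi|$ and $\int|u|\pi(u)\,\dd u$ are at most $CA^4$. The same holds for $|\xi_\phi|$, because $\phi*m\ge m$ and $|\phi*B|\le CA(1+|u|^{5/4})$.

\emph{Reduction.} For $\xi=\hat\xi$ and for $\xi=\xi_\phi$,
\begin{equation}\label{pit}
\Ex\xi^2-\Ex\tilde\xi^2=\Ex(\xi-\tilde\xi)^2.
\end{equation}
This is the orthogonality property of the Pitman estimator \cite{Pi}. We verify it by a change of measure, as used for $\tilde\xi$ in \cite{NKL}. Under $e^{Y(u)}\dd\Pb$, the process $Y$ has the law of $Y(\cdot-u)-Y(-u)$. The difference $\xi-\tilde\xi$ does not change when $Y$ is translated or a constant is added to it. Hence
\[
\Ex(\xi-\tilde\xi)\pi(u)=\Ex\,e^{Y(u)}(\xi-\tilde\xi)\pi(0)=\Ex(\xi-\tilde\xi)\pi(-u).
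\]
Multiplying by $u$ and integrating gives $\Ex(\xi-\tilde\xi)\tilde\xi=0$, which is \eqref{pit}.

\emph{The pseudo-MLE.} Let
\[
P(u)=(\phi*Q)'(u)=\int t\,\phi(t)\,Q(u+t)\,\dd t.
\]
Then $|P(u)|+|P'(u)|\le CA(1+|u|^3)$. By \eqref{Q}, the equation $(\phi*Y)'(\xi_\phi)=0$ reads $\xi_\phi=N+\sqrt\nu\,P(\xi_\phi)$. Therefore
\begin{equation}\label{exp}
\xi_\phi=N+\sqrt\nu\,P(N)+O(\nu A^C).
\end{equation}
We claim that $\tilde\xi$ has the same expansion. This is trivial if $A>\nu^{-1/100}$, after increasing the exponent $C$. Otherwise write
\[
\tilde\xi-N=\frac{\int t\,\phi(t)\,e^{\sqrt\nu Q(N+t)}\,\dd t}{\int\phi(t)\,e^{\sqrt\nu Q(N+t)}\,\dd t}.
\]
For small $\nu$, by \eqref{far}, the region $|t|>\nu^{-1/10}$ contributes $O(\nu)$ to both integrals. In the remaining region $\sqrt\nu\,|Q(N+t)|\le1$, and we expand the exponential. The numerator is $\sqrt\nu\,P(N)+O(\nu A^C)$. The denominator is $1+O(\sqrt\nu A^C)$ and is bounded away from zero. This proves the claim. So $\Ex(\xi_\phi-\tilde\xi)^2\le C\nu^2$, and \eqref{pit} gives the first assertion.

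\emph{The MLE.} The same expansion gives $\Ex(\tilde\xi-N)^2=O(\nu)$. Put $w=\sqrt\nu$ and $l=\sqrt{\ln(1/\nu)}$. By \eqref{pit}, it remains to prove that
\begin{equation}\label{low}
\liminf_{\nu\to0}\ (wl)^{-2}\,\Ex(\hat\xi-N)^2\ge1.
\end{equation}
Condition on a fixed value of $N$, and put $D(u)=[\Xi(u+w)-\Xi(u)]/w$. By the equality in \eqref{Xi}, the centered Gaussian variable $D(N)$ has variance
\[
\nu^{-1}\big(\nu^{-\nu}-1+O(\nu)\big)=l^2+O(1).
\]
The constant $c_H$ in \eqref{spec} is $O(\nu)$. Also, linear functionals of $\sqrt\nu\,\Xi$ have variances no larger than the same functionals of $B$. Hence, for all $u$ and $t$,
\[
\Ex\big(D(u+wt)-D(u)\big)^2\le4\nu^{-1-\nu}\int(1-\cos\lambda)(1-\cos\lambda t)\,\mu(\dd\lambda)\le C|t|.
\]
Fix $x>0$. By the Sudakov--Fernique inequality, the oscillation of $D$ on $|u-N|\le w(xl+1)$ has expectation $O(\sqrt l)$. Uniformly on this interval, \eqref{Q} gives
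\[
\frac{Y(u+w)-Y(u)}\nu=\frac{N-u}w-\frac12+D(u)+o(1).
\]
The left side is nonpositive at $u=\hat\xi$ and nonnegative at $u=\hat\xi-w$. So on the event $|\hat\xi-N|\le xwl$ we have $|D(N)|\le xl+o_{\Pb}(l)$. Thus, with $\zeta$ standard normal,
\[
\liminf_{\nu\to0}\Pb\big(|\hat\xi-N|>xwl\ \big|\ N\big)\ge\Pb(|\zeta|>x).
\]
Integrate with respect to $2x\,\dd x$ and the law of $N$. Fatou's lemma gives \eqref{low}. \hfill$\square$

\end{document}
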